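# TWO-SIDED DETERMINATION OF SPARSE JACOBIAN MATRICES WITHOUT THE STAIRCASE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coleman and Verma determine a sparse Jacobian matrix $J$ from products $(W^TJ,JV)$ after dividing its nonzeros into two parts along a staircase. We study the cost of the staircase requirement, allowing arbitrary real $V,W$ and exact arithmetic. Let $\sigma$ be the least value of $a+b$ such that the nonzeros can be divided, in any manner, into a part with at most $a$ per row and a part with at most $b$ per column. At least $\sigma$ products are necessary. We prove that $\sigma+26t$ products suffice if no two rows and no two columns share more than $t$ nonzero positions, and that an additive term of order $t$ is unavoidable. For fixed $s$, we prove that $\sigma+o(\sigma)$ products suffice if no $s$-by-$s$ submatrix is full. Neither bound depends on the dimensions of $J$. Every staircase partition can cost $2\sigma-1$ products, even when $t=1$.

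**Key words.** sparse Jacobian matrices, automatic differentiation, bicoloring, partition problem, matrix scaling, bipartite rigidity

**AMS subject classifications.** 65D25, 65F50, 05C50, 52C25

**1. Introduction.** Automatic differentiation gives access to a Jacobian matrix $J\in\mathbb R^{m\times n}$ through products. The forward mode supplies $Jv$, the reverse mode supplies $w^TJ$, and each costs a small multiple of one function evaluation. If the sparsity pattern is known, a few well-chosen *seeds* $v,w$ may determine all of $J$. This paper asks how few.

For one mode the answer is known. Grouping structurally orthogonal columns leads to a coloring problem [5, 7]. If a linear solve is permitted, the optimal number of forward products is the largest number of nonzeros in a row [18].

Coleman and Verma [6], and independently Hossain and Steihaug [14], combined the two modes. The method of [6] first builds a partition $[J_C|J_R]$ by removing rows and columns one at a time. A removed row gives its remaining nonzeros to $J_C$, and a removed column gives them to $J_R$. We call the result a *staircase* partition. Forward products then determine $J_C$, and reverse products determine $J_R$. The cost is at least $\rho(J_C)+\rho(J_R^T)$, where $\rho$ is the largest number of nonzeros in a row. This sum guides their algorithm MNCO.

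The staircase fixes an order in which the unknowns can be resolved. Without it the two parts depend on each other cyclically, and the equations may be singular. On the other hand, the minimum $\sigma$ of $\rho(J_C)+\rho(J_R^T)$ over *all* partitions is a lower bound for every choice of seeds. We show that this bound is asymptotically attained unless the pattern contains a dense block. Let $\tau$ be the optimal number of products.

- If any two rows, and any two columns, share at most $t$ nonzero positions, then $\tau\le\sigma+26t$. For every $t$ there are such patterns with $\tau\ge\sigma+t/4$.
- If there is no full $s$-by-$s$ submatrix, then $\tau\le\sigma+C_s\sigma^{1-1/(14s+1)}$. Individual rows and columns may be arbitrarily dense.
- The best staircase partition has $\rho(J_C)+\rho(J_R^T)\le2\sigma$. There are patterns with arbitrarily large $\sigma$ on which this sum is at least $2\sigma-1$ for every staircase, while $\tau\le\sigma+26$.

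We count products only. Our seeds are real, and $J$ is recovered from a general linear system. We make no claim about the conditioning of that system.

The best earlier bounds for general patterns that we know are due to Musco and Ramesh [17]. They prove $d\le\tau\le2d$, where $d$ is the degeneracy of the pattern. Their upper bound uses a staircase, and $d\le\sigma$ always holds. Our results remove the factor of two between the upper and lower bounds for the classes above.

Recovery from $p$ forward and $q$ reverse products is equivalent to independence in the bipartite rigidity matroid of Kalai, Nevo, and Novik [15]. The same matroid governs low-rank matrix completion and erasure correction in tensor codes [4]. Combinatorial descriptions are known when $\min(p,q)=1$ [13, 20], when $p=q=2$ [3], and when $n-p\le3$ or $m-q\le3$ [4]. In general, counting equations does not decide independence [15]. For the related bar-and-joint matroid, Peled [19] determines the asymptotic rank of sparse random graphs and of regular graphs with few short cycles. Our hypotheses involve no randomness, regularity, or expansion, and they permit many short cycles.

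Section 2 formulates the partition problem. Section 3 studies the matrices that generic seeds fail to detect. Sections 4 and 5 prove the two upper bounds, section 6 gives the examples, and section 7 lists consequences and open questions.

**2. Partitions and counting.** A *pattern* is a set $E$ of positions in an $m$-by-$n$ matrix, and $\mathbb R^E$ is the space of matrices that vanish outside $E$. The rows and columns *of* a pattern $H$ are those that it meets. Their numbers are $m(H)$ and $n(H)$. A submatrix is *full* if all its positions belong to the pattern.

Consider first the pattern
$$
\begin{pmatrix} C&R&\\ &C&R\\ R&&C\end{pmatrix}.
$$
It has one $C$ in each row and one $R$ in each column, which suggests using one product in each mode. However, the six numbers obtained satisfy $w^T(Jv)=(w^TJ)v$, so they cannot determine six unknowns. We want to bound the loss caused by dependencies of this and every other kind.

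DEFINITION 1. *A pair $(p,q)$ is sufficient for $E$ if there are $V\in\mathbb R^{n\times p}$ and $W\in\mathbb R^{m\times q}$ such that $X\mapsto(W^TX,XV)$ is injective on $\mathbb R^E$. The least such $p+q$ is $\tau(E)$.*

A deterministic adaptive method cannot use fewer products in the worst case, because the seeds that it chooses on the zero matrix must give an injective map.

DEFINITION 2. *For integers $a,b\ge0$, an $(a,b)$-partition is a partition $E=E_C\cup E_R$ with at most $a$ positions of $E_C$ in each row and at most $b$ positions of $E_R$ in each column. The least possible $a+b$ is $\sigma(E)$. The least value over staircase partitions is $\sigma_{\rm st}(E)$.*

DEFINITION 3. *The $(a,b)$-core of $E$ is its largest subpattern in which every row has more than $a$ positions and every column has more than $b$. The overlap of a pattern is the least $t\ge0$ such that any two distinct rows share at most $t$ columns and any two distinct columns share at most $t$ rows.*

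The core is what remains after repeatedly removing rows with at most $a$ positions and columns with at most $b$. It is empty exactly when a staircase $(a,b)$-partition exists. The following facts are elementary; compare [17].

THEOREM 2.1. *A pattern $E$ has an $(a,b)$-partition if and only if*
$$
|H|\le a\,m(H)+b\,n(H)\qquad\text{for all }H\subseteq E. \tag{2.1}
$$
*Every sufficient pair $(a,b)$ satisfies (2.1). Moreover,*
$$
\sigma\le\tau\le\sigma_{\rm st}\le2\sigma. \tag{2.2}
$$

*Proof.* Give each row $a$ slots and each column $b$ slots. A partition assigns each position to a slot in its row or column, and (2.1) is Hall's condition for such an assignment. On $\mathbb R^H$, the products have at most $a\,m(H)+b\,n(H)$ entries that are not identically zero. Thus sufficiency implies (2.1).

Given a staircase $(a,b)$-partition, choose $V,W$ so that any $a$ rows of $V$, and any $b$ rows of $W$, are independent. The rows and columns of $J$ can then be recovered in their order of removal.

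Finally, (2.1) implies that the $(2a,2b)$-core $H$ is empty. Otherwise $|H|>2a\,m(H)$ and $|H|>2b\,n(H)$, and averaging contradicts (2.1). $\square$

In particular, $\sigma$ can be computed by bipartite matching. Both algorithms of [6, section 4] use at least $\sigma_{\rm st}$ products.

**3. Basics of generic seeds.** Call $(V,W)$ *generic* if its entries are algebraically independent over $\mathbb Q$. Generic pairs are dense, and they maximize the rank of the map in Definition 1. For a pattern $H$ and generic seeds, put
$$
S(p,q)=S_H(p,q)=\{X\in\mathbb R^H:\ Xv_1=\dots=Xv_p=0,\ \ w_1^TX=\dots=w_q^TX=0\}.
$$
A vertical bar denotes coordinate projection onto a set of positions or columns. For a set $D$ of positions,
$$
\dim S_H(p,q)|_D=\dim S_H(p,q)-\dim S_{H\setminus D}(p,q).
$$
Hence these dimensions are the same for all generic pairs. In particular, they depend on how many seeds are omitted and not on which ones.

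The first lemma is the standard perturbation argument for spaces of matrices; see [11].

LEMMA 3.1. *Let $1\le k\le p$, and let $S^k$ be defined like $S(p,q)$ but with $v_k$ omitted. For every $X\in S(p,q)$ and $u\in\mathbb R^n$ there is $Z\in S^k$ with $Zv_k=Xu$.*

*Proof.* The space $S^k$ has a basis over the field generated by the entries of the other seeds. Therefore $\dim S^kv$ is largest at $v=v_k$. Choose $Z_1,\dots,Z_r\in S^k$ such that the vectors $Z_iv_k$ form a basis of $S^kv_k$. If $Xu$ were outside this space, then
$$
Z_1(v_k+\epsilon u),\ \dots,\ Z_r(v_k+\epsilon u),\qquad X(v_k+\epsilon u)=\epsilon Xu
$$
would be independent for small $\epsilon\ne0$. This contradicts maximality. $\square$

LEMMA 3.2. *If $p\ge1$ and $X\in S(p,q)$, then $Xe_je_j^T\in S^1+\dots+S^p$ for every column $j$.*

*Proof.* The matrix $Y=Xe_je_j^T$ lies in $\mathbb R^H$ and satisfies all the reverse equations. Lemma 3.1 gives $Z_k\in S^k$ with $Z_kv_k=Yv_k$. Then $Y-\sum_kZ_k\in S(p,q)\subseteq S^1$. $\square$

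All statements in this section also hold with rows and columns interchanged.

DEFINITION 4. *A nonempty pattern $H$ is $(A,B)$-critical if some $X\in S_H(A,B)$ is nonzero at every position of $H$.*

If $(A,B)$ is not sufficient for $E$, the support of any nonzero member of $S_E(A,B)$ is critical. By genericity, every row of a critical pattern has more than $A$ positions, and every column has more than $B$.

The next lemma is central to both upper bounds. It shows that a single undetected matrix forces a large undetected space once some seeds are omitted.

LEMMA 3.3. *Let $H$ be $(A,B)$-critical, with $A,B\ge1$. Let $0\le h\le A$ and $0\le l\le B$.*

(i) *If $D\subseteq H$ lies in one row, then $\dim S(A-h,B)|_D\ge\frac hA|D|$.*

(ii) *$\dim S(A-h,B-l)\ge\frac{hl}{AB}|H|$.*

*Proof.* Take $X\in S(A,B)$ with support $H$. By Lemma 3.2, the spaces $S^1|_D,\dots,S^A|_D$ span $\mathbb R^D$. Choose a basis from their union, and label each basis vector by a space containing it. Some $h$ labels account for at least $h|D|/A$ basis vectors. Omitting the corresponding seeds proves (i).

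Let $S^{k,k'}$ be obtained from $S(A,B)$ by omitting $v_k$ and $w_{k'}$. Write $Xe_je_j^T=\sum_kZ_k$ with $Z_k\in S^k$. The transpose of Lemma 3.2, applied with $v_k$ omitted, gives $e_ie_i^TZ_k\in\sum_{k'}S^{k,k'}$. Summing over $k$ shows that
$$
X_{ij}e_ie_j^T\in\sum_{k,k'}S^{k,k'}.
$$
Thus these $AB$ spaces span $\mathbb R^H$. Choose a basis from their union and label its members by pairs $(k,k')$. A random choice of $h$ first labels and $l$ second labels captures $hl|H|/(AB)$ basis vectors on average. This proves (ii). $\square$

Let $R_i(p,q)\subseteq\mathbb R^n$ be the space of $i$th rows of members of $S(p,q)$.

LEMMA 3.4. *For $q\ge1$ and every set $T$ of columns,*
$$
\dim S(p,q-1)|_T-\dim S(p,q)|_T\ \ge\ \dim\sum_iR_i(p,q)|_T .
$$

*Proof.* The map $Y\mapsto w_q^TY$ on $S(p,q-1)|_T$ vanishes on $S(p,q)|_T$. By the transpose of Lemma 3.1, its image contains every $R_i(p,q)|_T$. $\square$

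We now omit the two kinds of seeds at proportional rates. Let $H$ be $(A,B)$-critical, with $A,B\ge1$. For $0\le l<B$, define
$$
p_l=A-\lceil lA/B\rceil,\qquad \kappa_l=\dim\sum_iR_i(p_l,B-l).
$$
For $0\le h<A$, define $\kappa'_h$ in the same way for the transposed pattern, with $A$ and $B$ interchanged. Lemma 3.3(i) gives
$$
\dim R_i(p_l,q)|_T\ \ge\ \frac lB\,\bigl|H\cap(\{i\}\times T)\bigr|\qquad(0\le q\le B). \tag{3.1}
$$

LEMMA 3.5. *With this notation,*
$$
|H|>\sum_{l=0}^{B-1}\kappa_l+\sum_{h=0}^{A-1}\kappa'_h .
$$

*Proof.* Omit $v_{A-h}$ at time $h/A$ and $w_{B-l}$ at time $l/B$, breaking ties arbitrarily. Before $w_{B-l}$ is omitted, at least $\lceil lA/B\rceil$ forward seeds have gone. The current kernel therefore contains $S(p_l,B-l)$. By Lemma 3.4, the omission raises its dimension by at least $\kappa_l$. Likewise, omitting $v_{A-h}$ raises it by at least $\kappa'_h$. The dimension is positive at the start and equals $|H|$ at the end. $\square$

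To contradict (2.1), it remains to show that most $\kappa_l$ are close to $n(H)$ and most $\kappa'_h$ are close to $m(H)$.

**4. Patterns with small overlap.**

**4.1. A rank bound.** The next lemma adapts the method of scaling followed by a trace estimate, developed for design matrices in [1, 9, 10]. The log-determinant scaling follows Barthe [2].

LEMMA 4.1. *Let $T$ be a finite set, and let $R_i\subseteq\mathbb R^T$ be finitely many subspaces supported on sets $N_i\subseteq T$. Suppose that any two distinct elements of $T$ lie together in at most $t$ of the $N_i$, where $t\ge1$. Put $r(U)=\sum_i\dim R_i|_U$, and suppose that $r(U)\ge y|U|$ for all $U\subseteq T$, where $y\ge0$.*

(i) *We have $\dim\sum_iR_i\ge\frac{y}{y+t}|T|$.*

(ii) *Suppose also that $r(T)=y|T|$. Let $u_i$ be unit vectors with $\langle u_i,u_{i'}\rangle^2\le\mu$ whenever $i\ne i'$ and $N_i\cap N_{i'}\neq\emptyset$, where $\mu\ge0$. Then*
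$$
\dim\Bigl\{(x_i)\in\bigoplus_iR_i:\ \sum_ix_i\otimes u_i=0\Bigr\}\le\mu\,y(y+t)|T|.
$$

*Proof.* Discard the zero subspaces. Start with $y_j=y$ for all $j\in T$, and increase these numbers until they are maximal subject to $\sum_{j\in U}y_j\le r(U)$ for all $U$. Every $j$ then lies in a set where equality holds. Since $r$ is submodular, such sets are closed under union, so $\sum_jy_j=r(T)$. In case (ii), every $y_j$ is still $y$.

Let the rows of $G_i$ be a basis of $R_i$. For $z\in\mathbb R^T$, put $D_z=\operatorname{diag}(e^{z_j})$ and
$$
f(z)=\sum_i\log\det(G_iD_zG_i^T)-\sum_jy_jz_j .
$$
We claim that $f$ is bounded below. Adding a constant to all coordinates leaves $f$ unchanged, so assume $z\ge0$. Let $U_x=\{j:z_j>x\}$. Choose a column basis $F$ of $G_i$ greedily, in decreasing order of $z_j$. Then $|F\cap U_x|=\dim R_i|_{U_x}$ for all $x$. The Cauchy–Binet formula gives
$$
\log\det(G_iD_zG_i^T)\ge c_i+\sum_{j\in F}z_j=c_i+\int_0^\infty\dim R_i|_{U_x}\,dx,
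$$
where $c_i$ does not depend on $z$. Also,
$$
\sum_jy_jz_j=\int_0^\infty\sum_{j\in U_x}y_j\,dx\le\int_0^\infty r(U_x)\,dx.
$$
Hence $f\ge\sum_ic_i$. As $f$ is smooth and bounded below, there is a sequence of points along which $\nabla f\to0$.

Let $\Pi_i$ be the orthogonal projector onto the row space of $G_iD_z^{1/2}$, and let $M=\sum_i\Pi_i$. Differentiation gives $\partial f/\partial z_j=M_{jj}-y_j$. Thus $M_{jj}\to y_j$ along the sequence.

The projector $\Pi_i$ vanishes outside $N_i\times N_i$. For $j\neq j'$, Cauchy–Schwarz therefore gives $M_{jj'}^2\le t\sum_i(\Pi_i)_{jj'}^2$. Since $\Pi_i^2=\Pi_i$, it follows that
$$
\sum_{j'}M_{jj'}^2\le M_{jj}(M_{jj}+t). \tag{4.1}
$$
For any symmetric matrix $P$, applying $2\lambda-\lambda^2\le1$ to the nonzero eigenvalues gives
$$
\operatorname{rank}P\ge2\operatorname{tr}P-\operatorname{tr}P^2. \tag{4.2}
$$

For (i), let $\lambda_j=1/(M_{jj}+t)$ and $P_{jj'}=\sqrt{\lambda_j\lambda_{j'}}\,M_{jj'}$. By (4.1) and the inequality $2\lambda_j\lambda_{j'}\le\lambda_j^2+\lambda_{j'}^2$, we have $\operatorname{tr}P^2\le\operatorname{tr}P$. Thus
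$$
\dim\sum_iR_i=\operatorname{rank}P\ge\sum_j\frac{M_{jj}}{M_{jj}+t}.
$$
Passing to the limit proves (i).

For (ii), let $P=\sum_i\Pi_i\otimes u_iu_i^T$. Its rank is $\dim\sum_iR_i\otimes u_i$, and its trace is $r(T)$. The numbers $\operatorname{tr}\Pi_i\Pi_{i'}$ are nonnegative, and they vanish when $N_i$ and $N_{i'}$ are disjoint. Consequently,
$$
\operatorname{tr}P^2=r(T)+\sum_{i\ne i'}\langle u_i,u_{i'}\rangle^2\operatorname{tr}\Pi_i\Pi_{i'}\le r(T)+\mu\operatorname{tr}M^2 .
$$
The dimension to be bounded is $r(T)-\operatorname{rank}P$, which is at most $\mu\operatorname{tr}M^2$ by (4.2). Apply (4.1) and pass to the limit. $\square$

**4.2. The additive bound.** By (3.1), Lemma 4.1(i) applies to $\kappa_l$ with $y=l$. Summing the resulting losses would cost order $t\log B$ extra products. The next lemma removes the logarithm.

LEMMA 4.2. *Let $H$ be $(A,B)$-critical with overlap at most $t$, where $A\ge1$ and $1\le t\le l<B$. Then every set $T$ of columns of $H$ satisfies*
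$$
r(T):=\sum_i\dim R_i(p_l,B-l)|_T\ \ge\ \frac{\sqrt{lB}}{120}\,|T| .
$$

*Proof.* Write $S=S(p_l,B-l)$, and let $d_j>B$ be the number of positions of $H$ in column $j$. For every set $U$ of columns of $H$ and every $q\le B$, (3.1) gives
$$
\sum_i\dim R_i(p_l,q)|_U\ge\frac lB\sum_{j\in U}d_j\ge l|U|. \tag{4.3}
$$
Apply Lemmas 3.4 and 4.1(i) at $(p_l,q)$ for $q=B,\dots,B-l+1$. Each step contributes at least $|U|\,l/(l+t)\ge|U|/2$, so
$$
\dim S|_U\ge l|U|/2. \tag{4.4}
$$

Suppose that $r(T)=y|T|$ for some nonempty $T$, with $y<\sqrt{lB}/120$. By (4.3), $y\ge l$, and hence $B>14400\,l$. Also by (4.3), the average of $d_j$ over $T$ is at most $yB/l<B^{3/2}/120$. At least three quarters of the columns in $T$ therefore have $d_j\le B^{3/2}/30$.

We use the nearly orthogonal vectors of DeVore [8]. Let $\nu$ be a power of two with $B/8<\nu^2\le B/2$. To each polynomial of degree at most five over $\mathbb F_\nu$, associate the indicator vector of its graph, normalized to unit length in $\mathbb R^{\nu^2}$. There are $\nu^6>B^3/512$ polynomials. Two distinct ones agree at no more than five points, so their vectors have squared inner product at most $25/\nu^2<200/B$.

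Assign polynomials to the rows independently and uniformly. If $d_j\le B^{3/2}/30$, the probability that two rows meeting column $j$ receive the same polynomial is at most
$$
\frac{d_j^2}{2\nu^6}<\frac{256}{900}<\frac13 .
$$
Fix an assignment for which a set $T'\subseteq T$ of at least $|T|/2$ columns has no such repetition.

The function $r$ and the dimensions in (4.4) are the same for all generic seeds. We may therefore choose the seeds now. Take a generic pair in which the first $\nu^2$ entries of each row of $W$ are very close to the vector assigned to that row. Write these entries, for row $i$, as $\omega_iu_i$ with $\omega_i>0$ and $\|u_i\|=1$. If the approximation is close enough, then $\langle u_i,u_{i'}\rangle^2\le200/B$ whenever distinct rows $i,i'$ share a column of $T'$.

Choose a nonempty $U\subseteq T'$ minimizing $y'=r(U)/|U|$. Then
$$
t\le l\le y'\le r(T')/|T'|\le2y,
$$
and Lemma 4.1(ii) applies on $U$ with $y'$ in place of $y$. Since $\nu^2\le B-l$, the rows $x_i$ of any matrix in $S|_U$ satisfy $\sum_i\omega_ix_i\otimes u_i=0$. Together with (4.4), this yields
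$$
\frac l2\le\frac{\dim S|_U}{|U|}\le\frac{200}{B}\,y'(y'+t)\le\frac{1600\,y^2}{B}<\frac l9,
$$
a contradiction. $\square$

THEOREM 4.3. *Let $E$ have an $(a,b)$-partition, and let its $(a,b)$-core have overlap at most $t$. Then $(a+13t,\ b+13t)$ is sufficient for $E$. In particular, every pattern of overlap at most $t$ satisfies*
$$
\sigma\le\tau\le\sigma+26t .
$$

*Proof.* A nonempty core of overlap zero would force $a=b=0$, which is impossible for nonempty $E$. So if $t=0$ the core is empty, and the staircase argument of Theorem 2.1 applies.

Let $t\ge1$, $A=a+13t$, and $B=b+13t$. If $(A,B)$ is not sufficient, there is an $(A,B)$-critical $H\subseteq E$. It lies in the $(a,b)$-core, so its overlap is at most $t$.

Put $\gamma(x)=\max\{x,\sqrt{xB}/120\}$. By (4.3) and Lemmas 4.2 and 4.1(i),
$$
\kappa_l\ge\Bigl(1-\frac t{\gamma(l)}\Bigr)n(H)\qquad(t\le l<B).
$$
The function $\gamma$ is increasing, and its two branches meet at $x=B/14400$. Hence
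$$
\sum_{l=t}^{B-1}\frac1{\gamma(l)}\le\int_0^B\frac{dx}{\gamma(x)}=2+\ln14400<12 .
$$
It follows that $\sum_l\kappa_l\ge(B-t-12t)\,n(H)=b\,n(H)$. By transposition, $\sum_h\kappa'_h\ge a\,m(H)$. Lemma 3.5 now gives $|H|>a\,m(H)+b\,n(H)$, contrary to (2.1). $\square$

**5. Patterns without dense blocks.** Two dense rows already produce a large overlap, and dense rows and columns are the original reason for using both modes. We now replace the overlap hypothesis by a bound on the density of submatrices.

The plan is to group the rows and columns at random and to use a block of seeds for each group. This determines all but a small fraction of the pattern, and Lemma 3.3(ii) then removes the exceptional fraction. The first lemma handles one row group and one column group.

LEMMA 5.1. *Let $k,c$ be positive integers with*
$$
1+\frac{k+c}{c}\ln(1+c)\le c. \tag{5.1}
$$
*Let $G=G_C\cup G_R$ be a $(k,k)$-partition, and let each row and column be designated light or heavy. Suppose that $G_C$ lies in light rows, that $G_R$ lies in light columns, and that no two light rows and two light columns form a full submatrix. Then $(k+c,k+c)$ is sufficient for $G$.*

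*Proof.* Put $A=B=k+c$, and suppose that $H\subseteq G$ is $(A,B)$-critical. Let $I$ and $T$ be its sets of light rows and light columns. Then $|H|\le k(|I|+|T|)$.

A column in $T$ has more than $k+c$ positions of $H$. Those in heavy rows belong to $G_R$, so more than $c$ lie in rows of $I$. By (3.1), Lemma 4.1(i) applies to the spaces $R_i(p_l,B-l)|_T$, $i\in I$, with $t=1$ and $y=lc/B$. Therefore
$$
\sum_l\kappa_l\ge|T|\Bigl(B-\sum_{l=0}^{B-1}\frac1{1+lc/B}\Bigr)\ge|T|\Bigl(B-1-\frac Bc\ln(1+c)\Bigr)\ge k|T| .
$$
Similarly, $\sum_h\kappa'_h\ge k|I|$. This contradicts Lemma 3.5. $\square$

THEOREM 5.2. *Let $L\ge13$ be an integer, and let $E$ have an $(a,b)$-partition with $a,b\ge1$. Suppose that every submatrix with at most $b$ rows and at most $a$ columns contains at most $L^{-14}ab$ positions of $E$. Then*
$$
(A,B)=\bigl(\lceil(1+6/L)a\rceil,\ \lceil(1+6/L)b\rceil\bigr)
$$
*is sufficient for $E$.*

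*Proof.* Suppose that $H\subseteq E$ is $(A,B)$-critical, with inherited partition $H_C\cup H_R$. A row of $H$ has more than $a$ positions, so $a\le L^{-14}ab$. Thus $b\ge L^{14}$, and likewise $a\ge L^{14}$.

Call a row heavy if it has more than $L^2a$ positions of $H$, and a column heavy if it has more than $L^2b$. Set
$$
k=L^4+L^3,\qquad c=L^3,\qquad \alpha=\lceil a/L^4\rceil,\qquad \beta=\lceil b/L^4\rceil .
$$
Condition (5.1) holds, because its left side is at most $1+3L(L+2)\le L^3$. Assign the columns to $\alpha$ groups and the rows to $\beta$ groups, independently and uniformly. Mark positions of three kinds.

1. Mark the positions of $H_C$ in heavy rows and those of $H_R$ in heavy columns. Each heavy row or column accounts for less than a fraction $L^{-2}$ of its own positions, so at most $2L^{-2}|H|$ positions are marked.

2. Mark $(i,j)\in H_C$ if at least $k$ other positions of $H_C$ in row $i$ lie in the group of column $j$. Their number is binomial, with mean and variance at most $L^4$. By Chebyshev's inequality, the marking probability is at most $L^{-2}$. Treat $H_R$ symmetrically.

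3. Mark $(i,j)\in H$, with $i$ and $j$ light, if it belongs to a full $2$-by-$2$ submatrix of $H$ whose rows lie in one group and whose columns lie in one group. The opposite corner must lie in a fixed submatrix with at most $L^2b$ rows and $L^2a$ columns. By hypothesis there are at most $L^4\cdot L^{-14}ab$ candidates. Each falls in the required groups with probability $1/(\alpha\beta)\le L^8/(ab)$. The marking probability is therefore at most $L^{-2}$.

Fix a grouping with at most $4L^{-2}|H|$ marked positions, and let $H'$ consist of the unmarked ones. The part of $H'$ in any one row group and one column group satisfies Lemma 5.1.

Take a generic pair $(V_0,W_0)$ with $k+c$ columns each. For each column group, use as forward seeds a copy of $V_0$ whose rows outside the group are set to zero. Form the reverse seeds from $W_0$ and the row groups in the same way. The resulting products contain the forward and reverse products of each block separately. Hence
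$$
(p,q)=\bigl(\alpha(k+c),\ \beta(k+c)\bigr)
$$
is sufficient for $H'$, and so
$$
\dim S_H(p,q)\le|H\setminus H'|\le4L^{-2}|H|. \tag{5.2}
$$

On the other hand, $p\le(a+L^4)(1+2/L)\le(1+3/L)a$, and similarly $q\le(1+3/L)b$. Lemma 3.3(ii) gives
$$
\dim S_H(p,q)\ge\Bigl(1-\frac pA\Bigr)\Bigl(1-\frac qB\Bigr)|H|\ge\Bigl(\frac3{L+6}\Bigr)^2|H| .
$$
Since $L\ge13$, this contradicts (5.2). $\square$

COROLLARY 5.3. *For each $s\ge2$ there is a constant $C_s$ such that every pattern with no full $s$-by-$s$ submatrix satisfies*
$$
\sigma\le\tau\le\sigma+C_s\,\sigma^{1-1/(14s+1)} .
$$

*Proof.* The Kővári–Sós–Turán theorem [16] states that a $u$-by-$u$ pattern with no full $s$-by-$s$ submatrix has at most $K_su^{2-1/s}$ positions, for a constant $K_s\ge1$. Put
$$
L=\bigl\lfloor(\sigma/K_s^s)^{1/(14s+1)}\bigr\rfloor .
$$
If $L<13$, then $\sigma$ is bounded in terms of $s$, and (2.2) suffices.

Otherwise let $u=\lceil\sigma/L\rceil$, so that $K_su^{-1/s}\le L^{-14}$. Take an optimal partition and increase both of its parameters by $u$, obtaining $a$ and $b$. Append empty rows and columns if necessary. The density of a $b$-by-$a$ submatrix is the average density of its $u$-by-$u$ submatrices, and so is at most $L^{-14}$. Theorem 5.2 gives
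$$
\tau\le(1+6/L)(\sigma+2u)+2=\sigma+O(\sigma/L). \qquad\square
$$

**6. Extremal examples.** For $r,c\ge1$, let $\Gamma(r,c)$ be the incidence pattern whose columns are the points of $\{1,\dots,r\}^c$ and whose rows are the axis-parallel lines. A line is specified by its direction and its other $c-1$ coordinates. Each row has $r$ positions, each column has $c$, and the overlap is at most one.

Our first pair of examples shows that the staircase can cost a factor approaching two, and that dense blocks can make this factor unavoidable for any seeds.

THEOREM 6.1. *Let $k\ge1$.*

(i) *There is a pattern of overlap one with $\sigma=2k$, $\tau\le2k+26$, and $\sigma_{\rm st}\ge4k-1$.*

(ii) *There is a pattern with $\sigma=2k$ and $\tau\ge4k-1$.*

*Proof.* For (i), take the block diagonal pattern with blocks $\Gamma(r,c)$ for all positive $r,c$ with $r+c=4k$. A subpattern $H$ of one block satisfies
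$$
k\,m(H)+k\,n(H)\ge\Bigl(\frac kr+\frac kc\Bigr)|H|=\frac{4k^2}{rc}|H|\ge|H| .
$$
Thus a $(k,k)$-partition exists. Applying (2.1) to the block with $r=c=2k$ shows that $\sigma=2k$. Theorem 4.3 bounds $\tau$. If $a+b\le4k-2$, the block with $r=a+1$ lies in the $(a,b)$-core, so there is no staircase $(a,b)$-partition.

For (ii), replace each $\Gamma(r,c)$ by a full block with $c$ rows and $r$ columns. The computation of $\sigma$ is unchanged. If $p+q\le4k-2$, some block has more than $q$ rows and more than $p$ columns. For any seeds, that block supports a nonzero matrix $xz^T$ with $W^Tx=0$ and $V^Tz=0$. $\square$

Next we show that the additive term in Theorem 4.3 has the correct order.

THEOREM 6.2. *For every $t\ge1$ there are patterns of overlap at most $t$, with $\sigma$ arbitrarily large, for which $\tau\ge\sigma+t/4$.*

*Proof.* We use a construction of Füredi [12]. Let $Q>2t$ be a prime with $Q\equiv1\pmod t$, and let $\Theta$ be the subgroup of order $t$ in $\mathbb F_Q^*$. Index the rows and the columns of a pattern $\Phi$ by the $N=(Q^2-1)/t$ orbits of $\Theta$ on $\mathbb F_Q^2\setminus\{0\}$. Include position $([x],[z])$ when $x\cdot z\in\Theta$.

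Every row and column of $\Phi$ has $Q$ positions. Two rows with independent representatives share $t^2/t=t$ columns. Two distinct rows with proportional representatives share none. The same holds for columns.

Put $a=(Q+1)/2$ and $b=(Q-1)/2$, so that $ab=Nt/4$. Let $E$ be block diagonal with blocks
$$
\Phi,\qquad\Gamma(a,2Qa),\qquad\Gamma(2Qb,b).
$$
The first block satisfies (2.1), because $|H|\le Q\min\{m(H),n(H)\}$ for $H\subseteq\Phi$. The second can be placed in $E_C$ and the third in $E_R$. Hence $\sigma\le Q$, and applying (2.1) to $\Phi$ gives equality.

Let $(p,q)$ be sufficient. We may assume $p+q<2Q$. The second block has $2Q$ times as many rows as columns, so (2.1) gives $a\le p+q/(2Q)$. Thus $p\ge a$. The third block similarly gives $q\ge b$.

Now restrict generic seeds to $\Phi$. Since $q<2Q\le N$, the restricted $W$ has full column rank. The identity $W^T(XV)=(W^TX)V$ therefore imposes $pq$ independent linear relations on the $(p+q)N$ computed numbers. Injectivity requires $QN\le(p+q)N-pq$, and so
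$$
p+q\ge Q+\frac{ab}{N}=Q+\frac t4. \qquad\square
$$

**7. Concluding remarks.** The quantity $\rho(J_C)+\rho(J_R^T)$ was introduced in [6] to guide a heuristic. When minimized over all partitions, it gives the optimal number of products to within $O(t)$ for patterns of overlap $t$. It is also asymptotically exact for patterns that exclude a full block of any fixed size.

Suitable seeds are easy to find. If $(p,q)$ is sufficient for a nonempty pattern $E$, some maximal minor of the recovery system is a nonzero polynomial of degree $|E|$ in the seeds. By the Schwartz–Zippel lemma, independent uniform entries from $\{1,\dots,2|E|\}$ succeed with probability at least one half. Success can be checked once for the pattern, before any differentiation.

Theorems 4.3 and 5.2 bound the two modes separately, so they also apply to the weighted costs proposed in [6, section 7]. Suppose that forward and reverse products cost $c_1$ and $c_2$, and that the overlap is at most $t$. Then the optimal cost exceeds the minimum of $c_1a+c_2b$ over all $(a,b)$-partitions by at most $13t(c_1+c_2)$.

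There is also a consequence for matrix completion. The least $r$ for which $(r,r)$ is sufficient is the least rank to which generic complex data on $E$ can be completed [4]. For overlap at most $t$, this rank lies between $a$ and $a+13t$, where
$$
a=\max_{\emptyset\ne H\subseteq E}\left\lceil\frac{|H|}{m(H)+n(H)}\right\rceil .
$$

We have not optimized the constants. The best coefficient of $t$ in the bound on $\tau-\sigma$ lies between $1/4$ and $26$, and we do not know the best exponent in Corollary 5.3. It also remains open whether the same numbers of products can be attained with a well-conditioned recovery system.
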